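\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}{Corollary}[theorem]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Pj}{\mathbb{P}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title[Perturbed permutation matrices]{Perturbed permutation matrices and the moments of their characteristic polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $\E{|\det(I_n-xgA)|^{2s}}$ for integers $s\ge1$ and $|x|=1$, where $g$ is a uniform random permutation matrix and $A$ is a deterministic unitary matrix. For $A=I_n$ and $x$ not a root of unity this moment grows like $n^{\binom{2s}{s}-1}$, whereas Haar unitary matrices give $n^{s^2}$. We show that the passage between these rates is governed by $\tau=n-\sum_{u,v}|A_{uv}|^4$.

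Under an explicit non-resonance condition on $(A,x)$, we prove an asymptotic formula for $\tau\to\infty$ that is uniform in $A$. It is the Keating--Snaith formula multiplied by a finite product, and it has order $n^{s^2}(n/\tau)^{\binom{2s}{s}-1-s^2}$. We also compute the crossover function when $\tau$ has a finite limit, $\|A-I_n\|\to0$ and $x$ is not a root of unity. The two exponents are the dimensions of a projective space and of the Grassmannian inside it.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Keating and Snaith \cite{KS} modelled the Riemann zeta function by the characteristic polynomial of a random unitary matrix. Their prediction for its moments rests on the following result.

\begin{theorem}[\cite{KS}]\label{thm:KS}
Let $s\ge1$ be an integer, $|x|=1$, and let $U\in U(n)$ be Haar distributed. Then
\[
\E{|\det(I_n-xU)|^{2s}}\sim\gamma_s n^{s^2},\qquad \gamma_s:=\prod_{j=0}^{s-1}\frac{j!}{(s+j)!}.
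\]
\end{theorem}

Zeindler found a very different answer for permutation matrices. Let $g$ be uniform among the $n\times n$ permutation matrices, and put $Z_n(x)=\det(I_n-xg)$ and $\nu=\binom{2s}{s}$.

\begin{theorem}[{\cite[Section 4.2]{Z}}]\label{thm:Z}
Let $s\ge1$ be an integer and let $|x|=1$, with $x$ not a root of unity. Then
\[
\E{|Z_n(x)|^{2s}}\sim\frac{n^{\nu-1}}{(\nu-1)!}\prod_{0<|k|\le s}(1-x^k)^{(-1)^{k+1}\binom{2s}{s+k}}.
\]
\end{theorem}

The exponents are $1,4,9,16,\dots$ in the first theorem and $1,5,19,69,\dots$ in the second. How far must a permutation matrix be moved inside $U(n)$ before the first sequence replaces the second, and what happens on the way? To answer this we fix $A\in U(n)$ and define
\begin{equation}
Z_{n,A}(x):=\det(I_n-xgA),\qquad \tau=\tau(A):=n-\sum_{u,v}|A_{uv}|^4 .
\end{equation}
The only randomness is the order of the rows of $A$. The number $\tau\in[0,n)$ vanishes exactly when $A$ is monomial, that is, has one non-zero entry in each row.

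We take $s$ to be a positive integer and $|x|=1$, and we treat two cases.
\begin{enumerate}
\item[(i)] $\tau\to\infty$ (section~\ref{sec:large}). Under the non-resonance condition of definition~\ref{def:adm}, and uniformly in $A$,
\[
\E{|Z_{n,A}(x)|^{2s}}\sim\gamma_s n^{s^2}\prod_{\substack{0\le i,j\le s\\ (i,j)\ne(0,0),(1,1)}}
\Bigl(1-\frac{x^{i-j}}{n}\sum_{u,v}A_{uv}^{\,i}\overline{A}_{uv}^{\,j}\Bigr)^{(-1)^{i+j+1}\binom si\binom sj}.
\]
The right side has order $n^{s^2}(n/\tau)^{\nu-1-s^2}$.
\item[(ii)] $\tau$ bounded (section~\ref{sec:bounded}). If $\tau\to t$, $\|A-I_n\|\to0$ and $x$ is not a root of unity, then the constant in theorem~\ref{thm:Z} is multiplied by an explicit function $\Phi_s(t)$. For other non-resonant $A$ with bounded $\tau$ we prove only the upper bound $O(n^{\nu-1})$.
\end{enumerate}
For example, let $A$ be a direct sum of $n/2$ plane rotations through an angle $\alpha$, and let $x$ not be a root of unity. Any fixed $\alpha\notin\frac\pi2\mathbb Z$ gives the exponent $s^2$, although $gA$ has only two non-zero entries per row. For $s\ge2$, theorem~\ref{thm:Z} starts to fail when $\alpha$ has order $n^{-1/2}$.

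Theorem~\ref{thm:Z} has been extended to randomized class functions \cite{DZ} and to generalized Ewens measures \cite{HNNZ}. Those works use the factorization of the polynomial over the cycles of $g$, which $Z_{n,A}$ does not have. Products of a permutation matrix and a block diagonal unitary matrix occur as evolution operators of quantum graphs. In that setting, second moments of the polynomial and of its coefficients are studied in \cite{Ta,HH}. We know of no earlier asymptotic formula for $s\ge2$ and general $A$.

The method closest to ours is that of Nonnenmacher and Zirnbauer \cite{NZ}. For $s=1$ they write the product of determinants as a trace on a fermionic Fock space, and they obtain a crossover from Poisson to Haar behaviour for conjugation invariant ensembles. We use this trace and the commuting action of $U(2s)$, which also underlies the proof of theorem~\ref{thm:KS} in \cite{BG}.

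Averaging over $g$ turns the trace into an integral over a projective space whose dimension does not depend on $n$. For bounded $\tau$, the integral localizes on $\Pj(\Lambda^s\C^{2s})$, of dimension $\nu-1$. For large $\tau$, it localizes further on the Grassmannian of $s$-planes in $\C^{2s}$, of dimension $s^2$. The reason is the Darmois--Skitovich principle that only Gaussian product states survive a linear mixing; see \cite{Cu} for bosons and \cite{LB,CSG} for fermions and their cumulants. Our main task is to prove a form of this principle for $n$ sites, uniform in $A$ and sharp in $\tau$.

\section{Expectation of $|Z_{n,A}(x)|^{2s}$}

In this section we write the moment as an integral and bound the integrand.

\subsection{Definitions and notation}

We fix $s\ge1$ and $\epsilon>0$, and we take $n$ large. Implied constants depend only on $s$, $\epsilon$ and any exponent or number of factors that is displayed. Inner products are linear in the second variable. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Euclidean norm of a matrix or array. The $u$-th row of $A$ is $A_u$.

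\begin{definition}\label{def:adm}
For $i+j\ge1$ we set
\[
\beta_u(i,j):=\sum_vA_{uv}^{\,i}\overline A_{uv}^{\,j},\qquad b_{ij}=b_{ij}(A):=\frac1n\sum_u\beta_u(i,j).
\]
The pair $(A,x)$ is \emph{$\epsilon$-non-resonant} if $|1-x^{i-j}b_{ij}|\ge\epsilon$ for all $i\ne j$ with $i+j\le4s$.
\end{definition}

Unitarity gives $\beta_u(1,1)=1$ and $|b_{ij}|\le1$, and also $|\beta_u(i,j)|\le1$ for $i+j\ge2$. We have $b_{ij}(A^*)=\overline{b_{ij}(A)}$ and $b_{ij}(xA)=x^{i-j}b_{ij}(A)$. We may therefore absorb $x$ into $A$, and \emph{we take $x=1$ for the rest of this section}. Put $\eta_u=1-\beta_u(2,2)$, so that $\tau=\sum_u\eta_u$.

\begin{lemma}\label{lem:easy}
The following hold.
\begin{enumerate}
\item $\tau\le n(1-b_{ii})\le(i-1)\tau$ for $i\ge2$.
\item If $i_t+j_t\ge2$ for all $t$ and $\sum i_t=\sum j_t\le 2s$, then $\prod_t\beta_u(i_t,j_t)=1+O(\eta_u)$.
\item There is a monomial $D\in U(n)$ with $\|A-D\|_2^2\le8\tau$.
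\end{enumerate}
\end{lemma}

\begin{proof}
Jensen's inequality gives $(1-\eta_u)^{i-1}\le\beta_u(i,i)\le1-\eta_u$, which proves (1).

An entry $z$ of largest modulus in $A_u$ satisfies $|z|^2\ge1-\eta_u$. Hence $\beta_u(i,j)=z^i\bar z^j+O(\eta_u)$ for $i+j\ge2$, which proves (2).

For the rows with $\eta_u<1/2$, these entries $z$ lie in distinct columns. Put $z/|z|$ in the same positions of $D$, and complete $D$ arbitrarily. Then $\|A_u-D_u\|_2^2\le 2\eta_u$ in these rows, and $\|A_u-D_u\|_2^2\le4\le8\eta_u$ in the others.
\end{proof}

\subsection{An integral representation}

Let $V$ be the exterior algebra on $\theta_1,\dots,\theta_{2s}$, with orthonormal basis of monomials $\theta^I$. The set $I$ has \emph{type} $(i,j)$ if it has $i$ elements $\le s$ and $j$ elements $>s$. We then write $b_I=b_{ij}$ and call $q(I)=i-j$ its \emph{charge}. Let $V^{(q)}$ be the span of the monomials of charge $q$, and put $\nu_q=\dim V^{(q)}=\binom{2s}{s+q}$. The even part $V_\ev$ is the sum of the $V^{(q)}$ with $q$ even. We put $d=\dim V_\ev-1$.

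Let $\F$ be the exterior algebra on the $\theta_{u,a}$, where $1\le u\le n$ is a \emph{site} and $1\le a\le2s$ is a \emph{colour}. The copy of $\xi\in V$ at site $u$ is $\xi(u)$. For a unit vector $\phi\in V_\ev$ we write
\[
\phi^n:=\prod_u\phi(u),\qquad \omega(X)=\omega_\phi(X):=\ip{\phi^n}{X\phi^n}.
\]
For $U\in U(n)$, let $\Gamma(U)$ be the unitary automorphism of $\F$ that acts on the site index by $U$ for the colours $a\le s$ and by $\overline U$ for the colours $a>s$. We abbreviate $\Gamma=\Gamma(A)$.

Define $f_a^*$ for $a\le s$, and $f_a$ for $a>s$, to be left multiplication by $\theta_a$. These operators and their adjoints are the \emph{letters}. They satisfy the canonical anticommutation relations, and $N=\sum_af_a^*f_a$ equals $s+q$ on $V^{(q)}$. This identifies $V^{(q)}$ with $\Lambda^{s+q}\C^{2s}$, on which $U(2s)$ acts with generators $f_a^*f_b$.

A \emph{word} is a sequence of at most $4s$ letters, which we also view as their product. It has type $(i,j)$ if it has $i$ unstarred and $j$ starred letters. It is \emph{neutral} if $i=j$ and \emph{charged} otherwise. Every operator $O$ on $V$ is a linear combination of words, and we call $O$ neutral if it commutes with $N$.

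Let $O_u$ be the same combination in the letters $f_{u,a},f_{u,a}^*$ of site $u$, and put $\widehat O=\sum_uO_u$. Odd operators at different sites anticommute, and $\omega$ factorizes over distinct sites. We write $\omega(O)$ for $\ip\phi{O\phi}$. For every colour $a$,
\begin{equation}\label{eq:rot}
\Gamma^*f_{u,a}\Gamma=\sum_vA_{uv}f_{v,a}.
\end{equation}
Consequently $\Gamma$ commutes with $\widehat{f_a^*f_b}$, and so with the action of $U(2s)$ at all sites simultaneously.

Let $S$ be a family of $r$ distinct sets $I$ of odd cardinality, taken in a fixed order. Put
\[
X_{\phi,S}:=\sqrt{\frac{(n-r)!}{n!}}\,\prod_{I\in S}\widehat{\kb{\theta^I}{\phi}},\qquad \Psi_{\phi,S}:=X_{\phi,S}\,\phi^n .
\]
Only distinct sites contribute to the product. Thus $\Psi_{\phi,S}$ is the symmetric unit vector that has the $\theta^I$ at $r$ sites and $\phi$ at all the others. For odd $R$ we have $\widehat R\widehat R^*+\widehat R^*\widehat R=\sum_u(RR^*+R^*R)_u$, and therefore $\|X_{\phi,S}\|=O(1)$.

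\begin{lemma}\label{lem:rep}
Let $d\phi$ be the invariant probability measure on $\Pj(V_\ev)$. Then
\begin{equation}\label{eq:rep}
\begin{split}
\E{|Z_{n,A}(1)|^{2s}}&=\sum_{r=0}^{d+1}(-1)^r\binom{n-r+d}{d}\int G_r(\phi)\,d\phi,\\
G_r(\phi)&:=\sum_{|S|=r}\ip{\Psi_{\phi,S}}{\Gamma\Psi_{\phi,S}}.
\end{split}
\end{equation}
Each $G_r$ is bounded and invariant under $U(2s)$.
\end{lemma}

\begin{proof}
The trace of $\Gamma(U)$ on the even part of $\F$, minus its trace on the odd part, is $|\det(I_n-U)|^{2s}$. Moreover, $\E{\Gamma(g)}$ is the orthogonal projection onto the $S_n$-invariant vectors.

The orbit sum of a monomial vanishes exactly when the same odd $\theta^I$ occupies two sites. Hence the invariants form the space $\bigoplus_r\Lambda^rV_{\mathrm{odd}}\otimes\mathrm{Sym}^{n-r}V_\ev$, in which $\Psi_{\phi,S}=\bigl(\bigwedge_{I\in S}\theta^I\bigr)\otimes\phi^{\otimes(n-r)}$.

By Schur's lemma, the identity of $\mathrm{Sym}^mV_\ev$ is $\binom{m+d}{d}\int\kb{\phi^{\otimes m}}{\phi^{\otimes m}}\,d\phi$. This gives \eqref{eq:rep}. Finally, $G_r$ is a trace over $\Lambda^rV_{\mathrm{odd}}$, so its invariance follows from that of $\Gamma$.
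\end{proof}

\subsection{Fluctuation estimates}

We use the following inequality of H\"older type (compare \cite{Fi}). Suppose that no array $T_j$ uses an index twice, and that every index occurs in at least two arrays. Then
\begin{equation}\label{eq:CS}
\sum_{\text{all indices}}\ \prod_j|T_j|\le\prod_j\|T_j\|_2 .
\end{equation}
To prove it, sum over one index at a time, using H\"older's inequality and $\|\cdot\|_p\le\|\cdot\|_2$ for $p\ge2$.

\begin{definition}
An operator on $\F$ has \emph{size $\sigma$} (at $\phi$) if it is a sum of $O(1)$ terms
\[
\sum_{v_1,\dots,v_k\ \mathrm{distinct}}T(v_1,\dots,v_k)\,R^1_{v_1}\cdots R^k_{v_k},
\]
where $1\le k=O(1)$ and $\|T\|_2=O(\sigma)$, and each $R^i$ is even or odd with $\|R^i\|=O(1)$ and $\omega(R^i)=0$.
\end{definition}

Taking adjoints preserves the size. For $S\neq\emptyset$, the operator $X_{\phi,S}$ has size $1$.

\begin{lemma}\label{lem:prod}
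If $X_j$ has size $\sigma_j$, then $\|X_1\cdots X_m\phi^n\|=O(\sigma_1\cdots\sigma_m)$.
\end{lemma}

\begin{proof}
Expand $\omega(X_m^*\cdots X_1^*X_1\cdots X_m)$. A term vanishes if some site occurs only once. Group the other terms by the pattern of coinciding sites and apply \eqref{eq:CS}.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $A,A'\in U(n)$, $\|O\|\le1$ and $Y=\Gamma(A)^*\widehat O\,\Gamma(A)-\Gamma(A')^*\widehat O\,\Gamma(A')$. Then $Y-\omega(Y)$ has size $\sqrt n\,\|A-A'\|$. If $O$ is even, it has size $\|A-A'\|_2$.
\end{lemma}

\begin{proof}
We may assume that $O$ is a word $w=w_1\cdots w_l$. Let $\#$ denote either complex conjugation or nothing. By \eqref{eq:rot},
\begin{equation}\label{eq:expand}
\Gamma^*w_u\Gamma=\sum_{v_1,\dots,v_l}A^\#_{uv_1}\cdots A^\#_{uv_l}\,(w_1)_{v_1}\cdots(w_l)_{v_l}.
\end{equation}
Partition the positions according to equal sites. For each block $P$, write the subword as $w_P=\omega(w_P)+(w_P-\omega(w_P))$, and multiply out. The scalar $\omega(w_P)$ vanishes unless $|P|$ is even. The terms in which every block is replaced by its scalar add up to the expectation.

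In each remaining term, sum over the sites of the scalar blocks, removing the distinctness conditions on them by inclusion and exclusion. Such a block, possibly merged with others, then either gives a factor $\beta_u(i,j)$ with $i+j\ge2$ even, or merges with a centred block.

After summing over $u$, we obtain $O(1)$ terms of the required shape, in which only the array $T$ depends on $A$. Up to a bounded factor, $T$ is a restriction of an array
\[
T_A=\sum_uy_u(A)\,A_u^\#\otimes\dots\otimes A_u^\#\qquad(l'\text{ factors}).
\]
Here $l'\ge1$, $l'\equiv l \pmod 2$, and $y_u$ is a product of numbers $\beta_u(i,j)$ with $i+j\ge2$. In particular, $|y_u|\le1$ and $|y_u(A)-y_u(A')|=O(\|A_u-A_u'\|_2)$.

Write $T_A-T_{A'}$ as a telescoping sum, changing one factor at a time. Whenever an unchanged tensor factor is present, the summands for different $u$ are orthogonal, and the norm is $O(\|A-A'\|_2)$. The only other case is $l'=1$, with the vector $\sum_uy_u(A')(A_u-A'_u)^\#$. Its norm is at most $\sqrt n\|A-A'\|$, and it does not occur for even $l$. Since $\|A-A'\|_2\le\sqrt n\|A-A'\|$, both claims follow.
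\end{proof}

For a word of even length, define the cumulant $\kappa(w)$ recursively by
\[
\omega(w)=\sum_\pi\sgn(\pi)\prod_{P\in\pi}\kappa(w_P).
\]
Here $\pi$ runs through the partitions of the positions into blocks of even size. The sign is that of the permutation which lists the blocks one after another, each in increasing order.

For even $O$ we put
\[
\Delta_A(O):=\widehat O-\Gamma^*\widehat O\,\Gamma,\qquad m_A(O):=\omega(\Delta_A(O)).
\]
We also put $\sigma(O)=\sqrt\tau$ if $O$ is neutral, and $\sigma(O)=\sqrt n$ otherwise.

\begin{lemma}\label{lem:delta}
Let $O$ be even with $\|O\|\le1$. Then $\Delta_A(O)-m_A(O)$ has size $\sigma(O)$, and $m_A(O)=O(\sigma(O)^2)$. For an even word $w$,
\begin{equation}\label{eq:mean}
m_A(w)=\sum_\pi\sgn(\pi)\prod_{P\in\pi}\kappa(w_P)\cdot\sum_u\Bigl(1-\prod_{P\in\pi}\beta_u(\text{type of }w_P)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
If $O$ is neutral, then $\widehat O$ commutes with $\Gamma(D)$ for every monomial $D$. Apply lemma~\ref{lem:comp} with $A'=D$ from lemma~\ref{lem:easy}(3). Otherwise, apply it with $A'=I_n$.

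Since $\omega$ factorizes over sites, $\omega((w_1)_{v_1}\cdots(w_l)_{v_l})$ is the sum of $\sgn(\pi)\prod_P\kappa(w_P)$ over those $\pi$ on whose blocks $v$ is constant. Inserting this into \eqref{eq:expand} gives \eqref{eq:mean}. The sum over $u$ is always $O(n)$, and for neutral $w$ it is $O(\tau)$ by lemma~\ref{lem:easy}(2).
\end{proof}

The next lemma turns uniform bounds into Taylor estimates.

\begin{lemma}\label{lem:poly}
Let $X_\phi$ be a polynomial of degree $O(1)$ in $\phi,\bar\phi$ and the letters of all sites.
\begin{enumerate}
\item If $|\omega_\phi(X_\phi)|\le M$ on the unit sphere of $V_\ev$, then the first and second derivatives of this function on the sphere are $O(M)$.
\item If $\|X_\phi\phi^n\|\le\sigma$ on the sphere and $X_\phi\phi^n=0$ at $\phi=1$, then $\|X_\phi\phi^n\|=O(\sigma\|\phi-1\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By factorization, $\omega_\phi(X_\phi)$ agrees on the sphere with a polynomial of degree $O(1)$ in $\phi,\bar\phi$. These functions form a finite-dimensional space independent of $n$, on which all norms are equivalent. This proves (1). For (2), apply (1) to the non-negative function $\omega_\phi(X_\phi^*X_\phi)$, which has a minimum at $\phi=1$.
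\end{proof}

\subsection{Decay of the integrand}

For even $q$, let $\G_q\subset\Pj(V^{(q)})$ be the Grassmannian of decomposable vectors. It is the $U(2s)$-orbit of a monomial $\theta^J$ of charge $q$, and it has complex dimension $s^2-q^2$. For $q=0$ we choose $\theta^J=1$.

Every point in a thin tube around $\G_q$ is a $U(2s)$-translate of
\[
\phi_\psi:=\cos\|\psi\|\cdot\theta^J+\sin\|\psi\|\cdot\frac{\psi}{\|\psi\|},
\]
with $\psi$ normal to $\G_q$ at $\theta^J$. Write $\psi=\psi_0+\psi_1$, where $\psi_0\in V^{(q)}$ and $\psi_1\perp V^{(q)}$, and set
\[
\lambda=\lambda(\psi):=\sqrt\tau\,\|\psi_0\|+\sqrt n\,\|\psi_1\|.
\]
Let $\delta(\phi)$ be the distance from $\phi$ to the union of the spaces $\Pj(V^{(q)})$ with $q$ even.

\begin{lemma}\label{lem:decay}
Let $(A,1)$ be $\epsilon$-non-resonant and let $k\ge1$. There is a tube radius, depending only on $s$, for which the following hold.
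\begin{enumerate}
\item Everywhere, $G_r(\phi)=O\bigl((1+\sqrt n\,\delta(\phi))^{-k}\bigr)$.
\item Outside the tubes, $G_r(\phi)=O\bigl((1+\tau)^{-k}(1+\sqrt n\,\delta(\phi))^{-k}\bigr)$.
\item Inside the tubes, $G_r(\phi_\psi)=O\bigl((1+\lambda)^{-k}\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta_1$ be the largest $|\kappa(w)|$ among the charged even words. Let $\delta_0$ be the largest $|\kappa(w)|$ among the neutral words of length at least $4$.

\underline{Step 1}: decay in terms of cumulants.
For an even word $w$, put
\[
X=\Delta_A(w)-m_A(w),\qquad X'=\Delta_{A^*}(w)-m_{A^*}(w),\qquad \mu(w)=m_A(w)+m_{A^*}(w).
\]
The identity $\Gamma\Delta_A(w)=-\Delta_{A^*}(w)\Gamma$ says that $\mu(w)\Gamma=-X'\Gamma-\Gamma X$. Iterating it gives
\[
\mu(w)^k\,\Gamma=(-1)^k\sum_{j=0}^k\binom kj X'^{\,j}\,\Gamma X^{k-j}.
\]
Since $\tau(A^*)=\tau(A)$, lemmas~\ref{lem:prod} and~\ref{lem:delta} give $\mu(w)^kG_r(\phi)=O(\sigma(w)^k)$.

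By \eqref{eq:mean}, the partition with one block contributes $2n\operatorname{Re}(1-b_{ij})\,\kappa(w)$ to $\mu(w)$, where $(i,j)$ is the type of $w$.

Suppose that $w$ is charged. Then $2\operatorname{Re}(1-b_{ij})\ge|1-b_{ij}|^2\ge\epsilon^2$. Every other partition has a shorter charged block and a coefficient $O(n)$. Induction on the length gives
\[
n\delta_1=O\Bigl(\max_{w\text{ charged}}|\mu(w)|\Bigr).
\]

Suppose that $w$ is neutral of length at least $4$. The leading coefficient is then at least $2\tau$, and all the other coefficients are $O(\tau)$. Partitions whose blocks all have type $(1,1)$ contribute zero. Induction now gives
\[
\tau\delta_0=O\Bigl(\max_{w\text{ neutral}}|\mu(w)|+\tau\delta_1\Bigr).
\]

As $\tau\le n$, these bounds combine to
\begin{equation}\label{eq:decay}
G_r(\phi)=O\bigl((1+\sqrt\tau\,\delta_0+\sqrt n\,\delta_1)^{-k}\bigr).
\end{equation}

\underline{Step 2}: the first two claims.
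Every charged even word has $\omega(w)=O(\delta_1)$. Let $\phi^{(q)}$ be the component of $\phi$ in $V^{(q)}$. For $q\ne q'$, an operator from $V^{(q')}$ to $V^{(q)}$ is a combination of charged words. Hence $\|\phi^{(q)}\|\,\|\phi^{(q')}\|=O(\delta_1)$. Taking the largest component as $\phi^{(q)}$ gives $\delta(\phi)=O(\delta_1)$, which proves (1).

Suppose that $\delta_0=\delta_1=0$, and put $\rho_{ab}=\omega(f_b^*f_a)$, so that $0\le\rho\le1$. Then $\phi$ lies in a single $V^{(q)}$, and the cumulant expansion gives
\[
0=\omega(N^2)-\omega(N)^2=\Tr\rho(1-\rho).
\]
So $\rho$ is a projection. After diagonalizing it by $U(2s)$, the vector $\phi$ is a joint eigenvector of the $f_a^*f_a$, and thus $\phi\in\G_q$. By compactness, $\delta_0+\delta_1$ is bounded below outside the tubes. This proves (2).

\underline{Step 3}: the tubes.
Let $h_a$ be whichever of $f_a,f_a^*$ annihilates $\theta^J$, and let $h_I=\prod_{a\in I}h_a$. The vectors $h_I^*\theta^J$ form an orthonormal basis of $V$. Those with $h_I$ of type $(1,1)$ span the tangent space of $\G_q$. For even $I\ne\emptyset$, we have at $\phi_\psi$
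\[
\omega(h_I)=\ip{h_I^*\theta^J}{\psi}+O(\|\psi\|^2),
\]
and hence the same formula for $\kappa(h_I)$. The coordinates of $\psi_0$ correspond to the neutral $h_I$ with $|I|\ge4$. Therefore $\|\psi_0\|=O(\delta_0+\|\psi\|^2)$.

Step 2 gives $\|\psi_1\|=O(\delta_1)$. In a thin enough tube it follows that $\|\psi_0\|=O(\delta_0+\delta_1)$, and (3) follows from \eqref{eq:decay}.
\end{proof}

The space $\Pj(V^{(q)})$ has complex codimension $d+1-\nu_q$. Part (1) therefore bounds its neighbourhood's contribution to \eqref{eq:rep} by $O(n^{\nu_q-1})$. Hence
\begin{equation}\label{eq:upper}
\E{|Z_{n,A}(x)|^{2s}}=O(n^{\nu-1})\quad\text{for all $\epsilon$-non-resonant }(A,x).
\end{equation}

\section{Growth rates for large $\tau$}\label{sec:large}

We define
\[
a_s(A):=\prod_{i=2}^s(1-b_{ii})^{-\binom si^2},\qquad
c_s(A,x):=\prod_{\substack{0\le i,j\le s\\ i\ne j}}(1-x^{i-j}b_{ij})^{(-1)^{i+j+1}\binom si\binom sj}.
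\]
By Vandermonde's identity, $c_s(I_n,x)$ is the product in theorem~\ref{thm:Z}. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix an integer $s\ge1$ and $\epsilon>0$. Let $A\in U(n)$ and $|x|=1$, and suppose that $(A,x)$ is $\epsilon$-non-resonant and $\tau(A)\ge1$. Then
\[
\E{|Z_{n,A}(x)|^{2s}}=\gamma_s\,n^{s^2}a_s(A)\,c_s(A,x)\bigl(1+O(\tau^{-1/3})\bigr),
\]
with an implied constant depending only on $s$ and $\epsilon$.
\end{theorem}

Here $c_s$ is bounded above and below by positive constants. Lemma~\ref{lem:easy}(1) shows that $a_s$ has order $(n/\tau)^{\nu-1-s^2}$, because $\sum_{i\ge2}\binom si^2=\nu-1-s^2$.

\subsection{Corollaries of theorem~\ref{thm:main}}

\begin{corollary}
Fix a unitary matrix $B$ that is not monomial, and let $A=B\oplus\dots\oplus B$. If $|x|=1$, $xb_{10}(B)\ne1$ and $x^2b_{20}(B)\ne1$, then
\[
\E{|Z_{n,A}(x)|^{2s}}\sim\gamma_s\,a_s(B)\,c_s(B,x)\,n^{s^2}.
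\]
\end{corollary}

\begin{proof}
We have $b_{ij}(A)=b_{ij}(B)$. For $i+j\ge3$, the Cauchy--Schwarz inequality gives $|b_{ij}|\le b_{22}^{1/2}<1$.
\end{proof}

For instance, $B=\frac1{\sqrt2}\bigl(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\bigr)$ and $x\ne\pm1$ give
\[
\E{|Z_{n,A}(x)|^4}\sim\frac{n^4}{6}\cdot\frac{|1-x/\sqrt2|^4\,|1-x/\sqrt8|^4}{|1-x^2|^2}.
\]

The next corollary shows that every exponent between $s^2$ and $\nu-1$ occurs.

\begin{corollary}
Let $A$ be the direct sum of the unitary Fourier matrix of order $m$ and $I_{n-m}$, where $m\to\infty$ and $m=o(n)$. If $|x|=1$ and $x$ is not a root of unity, then
\[
\E{|Z_{n,A}(x)|^{2s}}\sim\gamma_s\,c_s(I_n,x)\,m^{s^2}(n/m)^{\nu-1}.
\]
\end{corollary}

\begin{proof}
We have $b_{ij}=1+O(m/n)$, and $n(1-b_{ii})=m-m^{2-i}$ for $i\ge2$.
\end{proof}

With random phases, the non-resonance condition can be dropped.

\begin{corollary}
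Let $\Theta$ be diagonal with independent uniform entries on the unit circle, independent of $g$. For every $A\in U(n)$ with $\tau\ge1$,
\[
\E{|\det(I_n-g\Theta A)|^{2s}}=\gamma_s\,n^{s^2}a_s(A)\bigl(1+O(\tau^{-1/3})\bigr).
\]
In particular, the fourth moment is asymptotic to $n^5/(12\tau)$ as $\tau\to\infty$.
\end{corollary}

\begin{proof}
We have $b_{ij}(\Theta A)=\frac1n\sum_u\Theta_{uu}^{i-j}\beta_u(i,j)$ and $\sum_u|\beta_u(i,j)|^2\le n$. For $i\ne j$, it follows that $\E{|b_{ij}(\Theta A)|}\le n^{-1/2}$. By Hoeffding's inequality, $(\Theta A,1)$ is $\frac12$-non-resonant outside an event of exponentially small probability. On that event, \eqref{eq:rep} bounds the average over $g$ by $O(n^d)$. Outside it, apply theorem~\ref{thm:main} with $c_s=1+O(\sum_{i\ne j}|b_{ij}(\Theta A)|)$.
\end{proof}

\subsection{The local limit}

We again take $x=1$. The tangent space of $\G_0$ at $1$ is spanned by the $\theta^I$ of type $(1,1)$. A normal vector is therefore $\psi=\sum\psi_I\theta^I$, summed over the other non-empty even sets $I$. Put
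\[
Q(\psi):=\sum_In(1-b_I)|\psi_I|^2 .
\]

\begin{lemma}\label{lem:local}
For $\tau\ge1$ and $\psi$ in the tube around $\G_0$,
\[
\ip{\Psi_{\phi_\psi,S}}{\Gamma\Psi_{\phi_\psi,S}}=e^{-Q(\psi)}\prod_{I\in S}b_I+O\bigl((1+\lambda)^3\tau^{-1/2}\bigr).
\]
\end{lemma}

\begin{proof}
Note that $\|\psi\|\le\lambda\tau^{-1/2}$. Put $w_I=n^{-1/2}\sum_u\theta^I(u)$. Since $\Gamma$ preserves the degree in each colour,
\begin{equation}\label{eq:wI}
\ip{w_I}{\Gamma w_{I'}}=b_I\mathbf 1_{I=I'}.
\end{equation}

\underline{Step 1}: the case $S=\emptyset$.
Let $L_I=\kb1{\theta^I}$. At $\phi=1$, the operator $\Delta_A(L_I)$ annihilates $\phi^n$. Lemmas~\ref{lem:prod}, \ref{lem:delta} and~\ref{lem:poly} give, at $\phi=\phi_\psi$,
\[
\bigl\|(\Delta_A(L_I)-m_A(L_I))\phi^n\bigr\|=O\bigl(\sigma(L_I)\|\psi\|\bigr).
\]
By \eqref{eq:wI}, the linear part of $m_A(L_I)$ in $\psi$ is $n(1-b_I)\psi_I$. If $q(I)=0$, the remainder is $O(\tau\|\psi\|^2)$ by lemmas~\ref{lem:delta} and~\ref{lem:poly}. If $q(I)\ne0$, the remainder vanishes when $\psi_1=0$, because $\Gamma$ preserves the total charge. It is therefore $O(n\|\psi_1\|\,\|\psi\|)$.

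Put $L=\sum_I\bar\psi_IL_I$ and $\xi_t=(\phi_{t\psi})^n$ for $0\le t\le1$. Apply these estimates at $t\psi$ and sum over $I$. In norm we obtain
\[
\Delta_A(L)\xi_t=tQ(\psi)\,\xi_t+O\bigl((1+\lambda)^3\tau^{-1/2}\bigr).
\]
The same holds for $A^*$, with $\overline{Q(\psi)}$ in place of $Q(\psi)$.

Now $\xi_t=\exp\bigl(t(\widehat L^*-\widehat L)\bigr)\xi_0$. Hence $F(t)=\ip{\xi_t}{\Gamma\xi_t}$ satisfies
\begin{align*}
F'(t)&=\ip{\xi_t}{[\Gamma,\widehat L^*-\widehat L]\xi_t}
=-\ip{\Delta_{A^*}(L)\xi_t}{\Gamma\xi_t}-\ip{\Gamma^*\xi_t}{\Delta_A(L)\xi_t}\\
&=-2tQ(\psi)F(t)+O\bigl((1+\lambda)^3\tau^{-1/2}\bigr).
\end{align*}
Since $F(0)=1$ and $\operatorname{Re}Q\ge0$, this proves the lemma for $S=\emptyset$.

\underline{Step 2}: separating the odd factors.
Put $B_S=\ip{\Psi_{1,S}}{\Gamma\Psi_{1,S}}$ and
\[
Y_\phi=\Gamma^*X_{\phi,S}^*\,\Gamma X_{\phi,S}-B_S.
\]
Then $\|Y_\phi\|=O(1)$. At $\phi=1$, the operator $X_{1,S}$ raises the degree by $\sum_{I\in S}|I|$, and its adjoint lowers the degree by the same amount. So $Y_\phi\phi^n$ is a multiple of $1$, and this multiple is zero by the choice of $B_S$.

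Lemma~\ref{lem:poly}(2) gives $\|Y_\phi\phi^n\|=O(\|\psi\|)$ at $\phi=\phi_\psi$. Pairing with $\Gamma^*\phi^n$ yields
\[
\ip{\Psi_{\phi,S}}{\Gamma\Psi_{\phi,S}}=B_SF(1)+O(\|\psi\|).
\]

\underline{Step 3}: the value of $B_S$.
The vector $\Psi_{1,S}$ differs from $\prod_{I\in S}w_I$ by $O(n^{-1/2})$ in norm. Indeed, coinciding sites produce $O(n^{r-1})$ monomials, with coefficients $O(n^{-r/2})$.

Represent $w_I$ by the unit tensor $t_I=n^{-1/2}\sum_ue_u^{\otimes|I|}$, with one index for each colour in $I$. Represent $\Gamma w_I$ by the tensor $t_I'$ obtained by applying $A$ or $\overline A$ to each index. If the indices of any of these tensors are split into two non-empty groups, the resulting matrix has operator norm $n^{-1/2}$.

Inner products in an exterior algebra are determinants. So $\ip{\prod w_I}{\prod\Gamma w_I}$ is a signed sum of contractions, one for each colour-preserving matching of the indices of the $t_I$ with those of the $t'_I$. The identity matching gives $\prod_{I\in S}b_I$.

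In any other matching, some $t_I$ and $t'_{I'}$ share a non-empty set of indices that is a proper subset of the indices of one of them. Contracting these indices first gives an array of Euclidean norm at most $n^{-1/2}$. By \eqref{eq:CS}, the whole contraction obeys the same bound. Thus $B_S=\prod_{I\in S}b_I+O(n^{-1/2})$.
\end{proof}

\subsection{Proof of theorem~\ref{thm:main}}

For bounded $\tau$ the theorem reduces to \eqref{eq:upper}, so let $\tau$ be large. The claimed main term has order
\[
M:=\tau^{s^2}(n/\tau)^{\nu-1}.
\]

By lemma~\ref{lem:decay}(2), the complement of the tubes contributes $O(n^{\nu-1}\tau^{-k})$ to \eqref{eq:rep}, for every $k$. In the tube around $\G_q$, the variable $\psi_0$ has $\nu_q-1-s^2+q^2$ complex coordinates and $\psi_1$ has $d+1-\nu_q$. By lemma~\ref{lem:decay}(3), this tube contributes
\[
O\bigl(\tau^{s^2-q^2}(n/\tau)^{\nu_q-1}\bigr),
\]
which is $O(M/\tau)$ for $q\ne0$. For any fixed $\alpha>0$, the part of the tube around $\G_0$ with $\lambda>\tau^\alpha$ also contributes $O(M/\tau)$.

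On the remaining region we use lemma~\ref{lem:local}. Normalize the Fubini--Study metric so that $\Pj^d$ has volume $\pi^d/d!$. Then $\binom{n-r+d}{d}\,d\phi$ is $(n/\pi)^d(1+O(1/n))$ times the volume element, and the normal coordinates have Jacobian $1+O(\|\psi\|)$. The total error is $O(M\tau^{-1/2+C\alpha})$ with $C=C(s)$. We choose $\alpha$ so that this is $O(M\tau^{-1/3})$.

Non-resonance and lemma~\ref{lem:easy}(1) show that $\operatorname{Re}Q$ is at least a constant multiple of $\lambda^2$. We may therefore extend the Gaussian integral to all $\psi$, and each normal coordinate gives a factor $\pi/(n(1-b_I))$. Also
\[
\sum_S(-1)^{|S|}\prod_{I\in S}b_I=\prod_{|I|\text{ odd}}(1-b_I).
\]
Since there are $\binom si\binom sj$ sets of type $(i,j)$, we obtain
\[
\E{|Z_{n,A}(1)|^{2s}}=\frac{\operatorname{vol}(\G_0)}{\pi^{s^2}}\,n^{s^2}a_s(A)\,c_s(A,1)+O(M\tau^{-1/3}).
\]

By Wirtinger's theorem \cite{GH}, a smooth projective variety of dimension $m$ and degree $e$ has volume $e\,\pi^m/m!$. By Schubert's formula \cite[Example 14.7.11]{Fu}, the Grassmannian $\G_0$ has degree $(s^2)!\,\gamma_s$ in its Pl\"ucker embedding. Thus $\operatorname{vol}(\G_0)=\pi^{s^2}\gamma_s$, and the proof is complete.\qed

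\section{Growth rates for bounded $\tau$}\label{sec:bounded}

For a unit vector $\phi\in\Lambda^s\C^{2s}=V^{(0)}$, let $\rho_\phi$ be the matrix with entries $\ip\phi{f_b^*f_a\phi}$. It has trace $s$. With $d\phi$ the invariant probability measure on $\Pj(V^{(0)})$, we define
\[
\Phi_s(t):=\int\exp\Bigl(-\frac t4\Tr\rho_\phi(1-\rho_\phi)\Bigr)\,d\phi .
\]

\begin{theorem}\label{thm:window}
Let $s\ge1$ be an integer and let $|x|=1$, with $x$ not a root of unity. Suppose that $A=A(n)\in U(n)$ satisfies $\|A-I_n\|\to0$ and $\tau(A)\to t<\infty$. Then
\[
\E{|Z_{n,A}(x)|^{2s}}\sim\Phi_s(t)\,\frac{n^{\nu-1}}{(\nu-1)!}\,c_s(I_n,x).
\]
\end{theorem}

\subsection{A corollary of theorem~\ref{thm:window}}

\begin{corollary}
Under these assumptions,
\[
\frac{\E{|Z_{n,A}(x)|^4}}{\E{|Z_n(x)|^4}}\longrightarrow\frac52\int_0^1(1-y)^{3/2}e^{-ty/4}\,dy .
\]
\end{corollary}

\begin{proof}
The normal form of a $2$-form on $\C^4$ shows that $y:=\Tr\rho_\phi(1-\rho_\phi)$ equals $|2\operatorname{Pf}\phi|^2$. In suitable orthonormal coordinates on $\C^6$, this is $|\sum z_i^2|^2$.

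Write $(a)_k$ for the rising factorial. A standard complex Gaussian vector in $\C^6$ has $\E{|\sum z_i^2|^{2k}}=4^kk!\,(3)_k$ and $\E{\|z\|^{4k}}=(6)_{2k}$. So the $k$-th moment of $y$ is $k!/(7/2)_k$, and $y$ has the $\mathrm{Beta}(1,5/2)$ law.
\end{proof}

As $t\to\infty$, the limit is asymptotic to $10/t$. Multiplying by $n^5/5!$ gives $n^5/(12t)$, in agreement with theorem~\ref{thm:main}.

\subsection{The limit on $\Pj(V^{(0)})$}

Here and in the next subsection, $A$ is as in theorem~\ref{thm:window} and $\phi_0\in V^{(0)}$ is a fixed unit vector. We take $\omega$ and all sizes at $\phi_0$. The following lemma is an analogue of de Jong's central limit theorem for quadratic forms \cite{dJ}.

\begin{lemma}\label{lem:clt}
We have $\omega(\Gamma(A))\to\exp\bigl(-\frac t4\Tr\rho_{\phi_0}(1-\rho_{\phi_0})\bigr)$.
\end{lemma}

\begin{proof}
Every diagonal unitary $D$ satisfies $\Gamma(D)\phi_0^n=\phi_0^n$. We may therefore assume that $A$ has positive diagonal entries.

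Put $p_u=\sum_{v\ne u}|A_{uv}|^2$. Then $\max_up_u\to0$ and $\eta_u=2p_u+O(p_u^2)$. Hence $\sum_up_u\to t/2$ and $\|A-I_n\|_2=O(1)$. Write $A=e^{iH}$ with $H$ Hermitian, $\|H\|\to0$ and $\|H\|_2=O(1)$. As $\|A-I_n-iH\|_2\to0$, the off-diagonal part $K$ of $H$ satisfies $\Tr K^2\to t/2$, and also $\|K\|\to0$.

We have $\Gamma(A)=\exp(i(\mathcal K+\mathcal D))$, where
\[
\mathcal K=\sum_{u\ne v}K_{uv}E_{uv},\qquad E_{uv}=\sum_af^*_{u,a}f_{v,a},\qquad\mathcal D=\sum_uH_{uu}(N-s)_u .
\]
Both $\mathcal K$ and $\mathcal D$ have size $1$. The vector $\mathcal K^j\phi_0^n$ is a sum of product vectors that differ from $\phi_0$ at no more than $2j$ sites. On the span of such vectors, $\mathcal D$ has norm $O(\|H\|)$, because $(N-s)\phi_0=0$. Lemma~\ref{lem:prod} now gives
\[
\omega\bigl((\mathcal K+\mathcal D)^k\bigr)=\omega(\mathcal K^k)+o(1).
\]

Expand $\omega(\mathcal K^k)$ as a sum over directed multigraphs with $k$ edges and no loops. Since $\phi_0$ has a definite charge, only graphs with equal in-degree and out-degree at every vertex contribute.

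Suppose that a vertex has degree $m\ge4$. Apply \eqref{eq:CS} to the other vertices. The sum of absolute values is then $O(\sum_v\|K_v\|_2^m)=O(\|K\|^2)=o(1)$.

The remaining graphs are disjoint unions of cycles. By the estimate just proved, we may drop the condition that their vertices are distinct. A cycle of length $m$ then gives a bounded multiple of $\Tr K^m$, which tends to zero for $m\ge3$. Only pairings of the edges survive, and each pair gives
\[
\Tr K^2\cdot\omega(E_{12}E_{21})=\Tr K^2\cdot\Tr\rho_{\phi_0}(1-\rho_{\phi_0}).
\]
By the method of moments, the spectral measure of $\mathcal K+\mathcal D$ in the vector $\phi_0^n$ converges to a centred Gaussian law of variance $\frac t2\Tr\rho_{\phi_0}(1-\rho_{\phi_0})$. Evaluating its characteristic function at $1$ proves the lemma.
\end{proof}

\subsection{Proof of theorem~\ref{thm:window}}

For $q(I)\ne0$, put $Y_I=n^{-1/2}\widehat{\kb{\theta^I}{\phi_0}}$. Let $W$ and $W'$ be fixed products of $k$ and $l$ such operators. We claim that
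\begin{equation}\label{eq:factor}
\ip{W'\phi_0^n}{\Gamma(A)W\phi_0^n}=\omega(\Gamma(A))\,\ip{W'\phi_0^n}{W\phi_0^n}+o(1).
\end{equation}
Replacing $A$ by $A^*$ if necessary, we may assume that $l\ge k$.

Each $Y_I$ has size $1$. Conservation of charge gives $\omega(\Gamma(A)^*Y_I\Gamma(A))=0$. By lemma~\ref{lem:comp}, the difference $\Gamma(A)^*Y_I\Gamma(A)-Y_I$ therefore has size $\|A-I_n\|$. Lemma~\ref{lem:prod} gives, in norm,
\[
\Gamma(A)^*W'^*\Gamma(A)\,W\phi_0^n=W'^*W\phi_0^n+o(1).
\]
Each $Y_I$ raises by one the number of sites orthogonal to $\phi_0$, and each $Y_I^*$ lowers it by one. Since $l\ge k$, the vector $W'^*W\phi_0^n$ is a multiple of $\phi_0^n$. Pairing with $\Gamma(A)^*\phi_0^n$ proves \eqref{eq:factor}.

Now fix an even vector $\psi=\sum\psi_I\theta^I$ orthogonal to $V^{(0)}$, and let $\phi$ be the normalization of $\phi_0+\psi/\sqrt n$. Up to a bounded scalar factor,
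\[
\Psi_{\phi,S}=\prod_{I\in S}Y_I\sum_{k\ge0}\frac1{k!}\Bigl(\sum_I\psi_IY_I\Bigr)^k\phi_0^n .
\]
The $k$-th term has norm at most $\|\psi\|^k/\sqrt{k!}$, so we may apply \eqref{eq:factor} term by term. We have $\Gamma(xA)=\Gamma(xI_n)\Gamma(A)$, and $\Gamma(xI_n)$ multiplies vectors of total charge $q$ by $x^q$. Hence
\begin{align*}
\ip{\Psi_{\phi,S}}{\Gamma(xA)\Psi_{\phi,S}}
&=\omega(\Gamma(A))\,\ip{\Psi_{\phi,S}}{\Gamma(xI_n)\Psi_{\phi,S}}+o(1)\\
&=\omega(\Gamma(A))\prod_{I\in S}x^{q(I)}\cdot\exp\Bigl(-\sum_I(1-x^{q(I)})|\psi_I|^2\Bigr)+o(1).
\end{align*}

Since $b_{ij}(A)\to1$, the pair $(A,x)$ is $\epsilon$-non-resonant for some fixed $\epsilon$ and all large $n$. By lemma~\ref{lem:decay}(1), the part of \eqref{eq:rep} outside a fixed neighbourhood of $\Pj(V^{(0)})$ is $o(n^{\nu-1})$. Inside it, the same lemma permits dominated convergence in the variables $(\phi_0,\psi)$.

The Gaussian integral over $\psi$ and the signed sum over $S$ together give $c_s(I_n,x)$. The space $\Pj(V^{(0)})$ has volume $\pi^{\nu-1}/(\nu-1)!$. Finally, by lemma~\ref{lem:clt}, the average of $\omega(\Gamma(A))$ over $\phi_0$ tends to $\Phi_s(t)$. This proves the theorem.\qed

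\section{Concluding Remarks}

The proof explains the constants of theorems~\ref{thm:KS} and~\ref{thm:Z} as well as their exponents. Both $\gamma_s$ and $1/(\nu-1)!$ are the degree of a projective variety divided by the factorial of its dimension. The following questions are not settled here.
\begin{enumerate}
\item Does theorem~\ref{thm:main} hold for non-integer $s>0$, with infinite products in place of $a_s$ and $c_s$?
\item What happens at resonances? For real $A$, $x=\pm1$ and $\tau$ of order $n$, we expect the exponent $s(2s-1)$ of the orthogonal group, provided the factors with $i+j$ odd do not vanish.
\item Which limits can replace $\Phi_s(t)$ when $\tau$ is bounded but $A$ stays away from the monomial matrices in operator norm?
\end{enumerate}

\end{document}
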